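# A Short Proof of the Source-Rate Bound for Cache-Aided $K$-User Broadcast Channels with State Information at Receivers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reisizadeh, Maddah-Ali, and Mohajer proved an upper bound on the source rate of a cache-aided $K$-user layered erasure broadcast channel. In their setting, the placement is uncoded, the requests are distinct, and only the receivers know the channel states. We give a short, self-contained proof of this bound for all channel statistics and all such placements. The proof is a telescoping sum of $K$ Fano inequalities, joined by one application of the chain rule. It needs no single-letterization and no converse for degraded broadcast channels. We also derive from the bound their two exact results for central placement: the optimum source rate for two users, and that for $K$ degraded users when $K$ times the normalized cache size is an integer.

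**Index Terms.** Coded caching, layered erasure channel, broadcast channel, converse, entropy inequalities.

## I. Introduction

In coded caching, users store parts of a library before their requests are known, so that one later transmission can serve several of them. On a fading link, the transmitter must also divide its signal among the users without knowing how much of it each will receive. Reisizadeh, Maddah-Ali, and Mohajer [1] studied this problem on the $K$-user deterministic time-varying broadcast channel ($K$-DTVBC), where each user receives a random number of the leading bits of every input. Their most general result is an upper bound on the source rate [1, Theorem 3]. This paper simplifies its proof.

**Related Works.** Central placement and XOR delivery are due to Maddah-Ali and Niesen [2]. For noiseless links and uncoded placement, the converses in [3], [4] order the users and reveal to each one the caches and files of its predecessors. We use the same side information. Caching over degraded broadcast channels is studied in [5].

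Without caches, the capacity region of the DTVBC was found by Tse and Yates for two users [6] and for $K$ users [7]. Their converse enhances the channels according to the weights of the users, so that the broadcast channel becomes degraded. The proof in [1], which is the closest work to ours, follows this method in three steps:

1. It defines the enhanced channels by a truncated recursion, and shows by a case analysis that the largest weighted reception probability on each level is unchanged [1, Lemma 3].
2. It proves a single-letter converse for degraded channels with caches, using $K-1$ auxiliary random variables [1, Lemma 5].
3. It evaluates this converse level by level.

Our one entropy inequality says that erasing each time slot independently retains at least a proportional share of the entropy. This is a form of Shearer's inequality [8]. For a single level it appears, with the same thinning argument, as the entropy leakage lemma of Vahid, Maddah-Ali, Avestimehr, and Zhu [9]. Comparing normalized output entropies is also familiar from degrees-of-freedom converses without transmitter state information [10]. Coupling layered channels through a uniform variable is used in [11].

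**Contributions.** We keep the idea, from [6], [7], of strengthening channels according to the weights, but we run it in the opposite direction. In [1], users of small weight are strengthened until the channel is degraded. Here each user is strengthened by a maximum over itself and the users that follow it in order of decreasing weight. This needs no truncation, and the resulting channels need not be degraded. Their weighted output entropies telescope, and the entropy of the first channel gives the bound directly. This replaces all three steps above.

We then deduce the two exact characterizations of [1]. For two users, a single weight vector and its mirror image replace the case analysis of [1, Lemma 2]. The theorems are those of [1], and the contribution is the proof. Beyond basic properties of entropy, we use only Fano's inequality, the law of large numbers, and the separating hyperplane theorem.

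**Outline of the Paper.** Section II gives the model and Section III states the results. Section IV describes the delivery code. Sections V–VIII prove the theorems, Section IX concludes, and the appendix proves the two lemmas. The proof of the general bound consists of Section VII and Lemma 2, and uses nothing from Sections IV–VI.

**Notation.** We write $[K]=\{1,\dots,K\}$ and $X(1:l)=(X(1),\dots,X(l))$, which is empty for $l=0$. Inequalities between vectors or functions are entrywise. Entropy is measured in bits, and $\binom{a}{b}=0$ if $b>a$.

## II. Problem Formulation

### A. Channel Model

At time $t\in[n]$ the transmitter sends $X_t\in\mathbb F_2^B$, whose entries are called *levels*. User $k\in[K]$ observes its state $L_k[t]\in\{0,\dots,B\}$ and the bits $X_t(1:L_k[t])$. The states are i.i.d. over time and independent of the files. The transmitter knows only their complementary cumulative distribution functions (CCDFs)
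$$\overline F_k(\ell):=\mathbb P[L_k\ge \ell],\qquad \ell\in[B].$$
Every non-increasing function $[B]\to[0,1]$ is the CCDF of some state. The channel is *degraded* if $\overline F_1\le\cdots\le\overline F_K$. For a weight vector $\boldsymbol\omega\in[0,\infty)^K$, define
$$\Phi(\boldsymbol\omega):=\sum_{\ell=1}^B\max_{k\in[K]}\omega_k\overline F_k(\ell).$$

### B. Joint Source-Channel Coding Framework

At source rate $f$, the library consists of independent files $W_1,\dots,W_N$, each of $m=\lfloor nf\rfloor$ independent uniform bits.

A *caching strategy* with normalized cache size $\mu$ gives each user $k$ a set $\mathbf c_k\subseteq(0,1]$, which is a finite union of disjoint intervals of total length $\mu$. The cache $C_k$ holds bit $j$ of every file if $(\frac{j-1}{m},\frac jm]$ lies in one of these intervals. For $\mathcal S\subseteq[K]$, let $\mu_{\mathcal S}$ be the length of $\bigcup_{k\in\mathcal S}\mathbf c_k$. The users in $\mathcal S$ then hold at most $\mu_{\mathcal S}m$ bits of each file between them. We assume $\mu<1$, since for $\mu=1$ the whole library can be cached and the bounds below are vacuous.

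User $k$ requests $W_{d_k}$, where $d_1,\dots,d_K$ are distinct and fixed. The input $X^n$ is a function of the files. Each user decodes from its cache and its observations, and $P_e^{(n)}$ is the sum of the $K$ error probabilities. A rate is *achievable* if some sequence of codes has $P_e^{(n)}\to0$. As usual, the *maximum achievable source rate* means the supremum of the achievable rates.

We need the *central caching strategy* in two cases.

- If $\tau=K\mu$ is an integer, $(0,1]$ is cut into equal intervals indexed by the $\tau$-subsets $\mathcal T\subseteq[K]$. Interval $\mathcal T$ is cached by the users in $\mathcal T$, and $W_{i,\mathcal T}$ denotes the corresponding part of $W_i$. Hence
$$1-\mu_{[k]}=\binom{K-k}{\tau}\Big/\binom K\tau. \tag{1}$$
- If $K=2$, each user is the only holder of a fraction $\min(\mu,1-\mu)$ of every file, denoted by $W_{i,\{1\}}$ and $W_{i,\{2\}}$, respectively. The rest is cached by neither user if $\mu\le\frac12$, and by both if $\mu\ge\frac12$.

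## III. Main Results

We state the three theorems of [1] in order of increasing generality of the setting. All of them refer to the model of Section II.

**Theorem 1 (Two-User BC).** *Let $K=2$. For every caching strategy, every achievable source rate is at most*
$$f^\star=\min_{\boldsymbol\omega\ge0,\ \boldsymbol\omega\ne0}\ \frac{\Phi(\boldsymbol\omega)}{(1-2\mu)(\omega_1+\omega_2)+\mu\max(\omega_1,\omega_2)}\qquad\text{if }\mu\le\tfrac12, \tag{2}$$
$$f^\star=\min_{k\in\{1,2\}}\ \frac{\sum_{\ell=1}^B\overline F_k(\ell)}{1-\mu}\qquad\text{if }\mu\ge\tfrac12. \tag{3}$$
*For the central caching strategy, $f^\star$ is the maximum achievable source rate.*

The quantity $wR_1(w)+R_2(w)$ of [1] equals $\Phi(w,1)$. Thus the two minimizations in [1, Eq. (7)] are the ranges $w\ge1$ and $w\le1$ of (2), with $\boldsymbol\omega=(w,1)$. The proof of Theorem 1 is in Section V.

**Theorem 2 ($K$-User Degraded BC).** *Suppose that $\overline F_1\le\cdots\le\overline F_K$, that $K\mu$ is an integer, and that the central caching strategy is used. The maximum achievable source rate is the largest $f$ for which some $z_{\ell,k}\ge0$ satisfy*
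$$(1-\mu_{[k]})f\le\sum_{\ell=1}^Bz_{\ell,k}\overline F_k(\ell)\quad\forall k\in[K],\qquad\quad \sum_{k=1}^Kz_{\ell,k}\le1\quad\forall \ell\in[B]. \tag{4}$$

Achievability is proved in Section VI and the converse in Section VIII.

**Theorem 3 ($K$-User BC).** *Consider any $K$-DTVBC and any caching strategy, and let $f$ be achievable. For every $\boldsymbol\omega\ge0$ and every permutation $\pi$ with $\omega_{\pi(1)}\ge\cdots\ge\omega_{\pi(K)}$,*
$$f\sum_{k=1}^K\omega_{\pi(k)}\bigl(1-\mu_{\pi([k])}\bigr)\le\Phi(\boldsymbol\omega). \tag{5}$$

Dividing by the sum on the left and minimizing over $\boldsymbol\omega\neq0$ gives [1, Eq. (12)]. The proof of Theorem 3 is in Section VII.

## IV. An Achievable Scheme: Level Allocation

Both achievability proofs share the levels among a few messages and protect each message by an erasure code. The following standard fact is proved in the appendix.

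**Lemma 1.** *Consider a fixed number of messages $M_i$, of $n\rho_i+O(1)$ bits each. Let $y_{\ell,i}\ge0$ satisfy $\sum_iy_{\ell,i}\le1$ for all $\ell$. There are codes for which, with probability tending to one, each user $k$ recovers every $M_i$ with*
$$\rho_i<\sum_{\ell=1}^By_{\ell,i}\overline F_k(\ell). \tag{6}$$

Our message rates are proportional to $f$, and messages of rate zero are omitted. It therefore suffices to check (6) with "$\le$" at a rate $f$, because the inequalities are then strict at every smaller rate.

Rounding is harmless. We pad subfiles with zeros before adding them, and we append to every message the $O(1)$ requested bits that straddle an endpoint of a caching interval. In both schemes every user decodes at least one message, so it obtains these bits.

## V. Proof of Theorem 1

### A. Converse

Apply Theorem 3. We have $\mu_{\{1\}}=\mu_{\{2\}}=\mu$ and $\mu_{\{1,2\}}\le2\mu$. Hence the sum in (5) is at least
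$$(1-\mu)\max(\omega_1,\omega_2)+(1-2\mu)\min(\omega_1,\omega_2),$$
which is the denominator in (2). The weights $(1,0)$ and $(0,1)$ give (3).

### B. Achievability

For $\mu\ge\frac12$, send $W_{d_1,\{2\}}\oplus W_{d_2,\{1\}}$ on all levels. Its rate is $(1-\mu)f$, so Lemma 1 gives (3). This also settles (2) at $\mu=\frac12$, since (2) is at most (3) by the choice of unit weight vectors.

Now let $\mu<\frac12$ and $f^\star>0$. Put $a=(1-2\mu)f^\star>0$ and $b=\mu f^\star$. Each user needs the uncached part of its file, of rate $a$, and both need the XOR above, of rate $b$. By (2),
$$\Phi(\boldsymbol\omega)\ge a(\omega_1+\omega_2)+b\max(\omega_1,\omega_2)\qquad\text{for all }\boldsymbol\omega\ge0. \tag{7}$$

Discard the levels that neither user ever receives. As in [1], sort the others by non-decreasing $\overline F_2(\ell)/\overline F_1(\ell)\in[0,\infty]$. Lay them side by side as unit intervals forming a segment $I$, and let $\nu_k$ be the measure on $I$ with density $\overline F_k(\ell)$ on level $\ell$. A partition of $I$ into intervals defines a level allocation, in which a part $P$ gives user $k$ the rate $\nu_k(P)$ in (6). We ignore endpoints.

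Unit weight vectors in (7) give $\nu_k(I)\ge a+b$. So there is a shortest initial segment $P_1$ with $\nu_1(P_1)=a$, and a shortest final segment $P_2$ with $\nu_2(P_2)=a$.

Let $\ell$ be the last level that meets $P_1$ in positive length. Minimality gives $\overline F_1(\ell)>0$, so we may set $w=\overline F_2(\ell)/\overline F_1(\ell)$. By the ordering, $w\overline F_1\ge\overline F_2$ on $P_1$ and $w\overline F_1\le\overline F_2$ outside $P_1$. Therefore
$$wa+\nu_2(I\setminus P_1)=\Phi(w,1)\ge a(w+1)+b.$$
This and the same argument with the users exchanged give
$$\nu_2(I\setminus P_1)\ge a+b,\qquad \nu_1(I\setminus P_2)\ge a+b.$$

The first inequality and the minimality of $P_2$ show that $P_2\subseteq I\setminus P_1$. The middle part $P_0=I\setminus(P_1\cup P_2)$ then has $\nu_1(P_0)\ge b$ and $\nu_2(P_0)\ge b$. Send the two uncached parts on $P_1$ and $P_2$, and the XOR on $P_0$. Lemma 1 completes the proof. $\square$

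## VI. Achievability Proof of Theorem 2

Let $f$ and $\{z_{\ell,k}\}$ satisfy (4), and put $\tau=K\mu$. Following [2], form
$$W_{\mathcal S}=\bigoplus_{j\in\mathcal S}W_{d_j,\mathcal S\setminus\{j\}}\qquad\text{for each }\mathcal S\subseteq[K]\text{ with }|\mathcal S|=\tau+1.$$
User $j$ caches every other term of $W_{\mathcal S}$ when $j\in\mathcal S$. It therefore recovers its file from the packets with $\mathcal S\ni j$.

Let $M_k$ be the concatenation of the $\binom{K-k}{\tau}$ packets with $\min\mathcal S=k$. By (1), its rate is $(1-\mu_{[k]})f$. Give $M_k$ the fraction $z_{\ell,k}$ of level $\ell$. Since $\overline F_j\ge\overline F_k$ for $j\ge k$, (4) and Lemma 1 show that user $j$ decodes $M_1,\dots,M_j$ at every source rate below $f$. These messages contain all the packets it needs. $\square$

## VII. Proof of Theorem 3

### A. Preliminary Results

Fix a code of length $n$. Let $U=(U_1,\dots,U_n)$ be i.i.d. uniform on $(0,1]$ and independent of the files. For a CCDF $p$ and a function $V$ of the files, define
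$$Y[p]:=\bigl(X_t(\ell):U_t\le p(\ell)\bigr),\qquad h(p\mid V):=H\bigl(Y[p]\,\big|\,U,V\bigr).$$
Thus $Y[p]$ is the output of a channel whose states are determined by $U$ and are i.i.d. with CCDF $p$. If $p\le q$, then $Y[p]$ is a function of $(Y[q],U)$. Counting the received bits gives
$$h(p\mid V)\le n\sum_{\ell=1}^Bp(\ell). \tag{8}$$

The next lemma is the layered form of the inequality in [8], [9]. Its short proof is in the appendix.

**Lemma 2.** *If $p,q$ are CCDFs, $\theta\in[0,1]$, and $\theta p\le q$, then $\theta\,h(p\mid V)\le h(q\mid V)$.*

### B. An Upper Bound on the Achievable Source Rate

Relabel the users so that $\pi$ is the identity. Users of zero weight come last and contribute to neither side of (5). We drop them and assume $\omega_1\ge\cdots\ge\omega_K>0$. Define
$$p_k(\ell):=\max_{j\ge k}\frac{\omega_j}{\omega_k}\overline F_j(\ell),\qquad V_k:=(C_1,W_{d_1},\dots,C_k,W_{d_k}), \tag{9}$$
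with $V_0$ constant. Each $p_k$ is non-increasing and at most one, so it is a CCDF.

Since $p_k\ge\overline F_k$, the decoder of user $k$ can be run on $(Y[p_k],U,C_k)$ with its original error probability. Put $A_k=(V_{k-1},C_k)$ and $\delta_n=1+mP_e^{(n)}=o(n)$. Then
$$\begin{aligned}
h(p_k\mid V_{k-1})-h(p_k\mid V_k)
&\overset{(a)}{\ge} I\bigl(W_{d_k};Y[p_k]\,\big|\,U,A_k\bigr)\\
&\overset{(b)}{\ge} H(W_{d_k}\mid A_k)-\delta_n\\
&\overset{(c)}{\ge}(1-\mu_{[k]})m-\delta_n .
\end{aligned}\tag{10}$$
In (a), we condition the first entropy on $C_k$ and use $V_k=(A_k,W_{d_k})$. Step (b) is Fano's inequality, together with the independence of $U$ and the files. Step (c) holds because the requests are distinct, so $A_k$ consists of bits of other files and at most $\mu_{[k]}m$ bits of $W_{d_k}$.

By (9), we have $\omega_{k+1}p_{k+1}\le\omega_kp_k$ for $k<K$. Lemma 2 with $\theta=\omega_{k+1}/\omega_k$ gives
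$$\omega_{k+1}\,h(p_{k+1}\mid V_k)\le\omega_k\,h(p_k\mid V_k). \tag{11}$$

Multiply (10) by $\omega_k$ and sum over $k$. By (11), the positive term of user $k+1$ is at most the term subtracted for user $k$. The term subtracted for user $K$ is non-negative and can be dropped. Hence
$$\sum_{k=1}^K\omega_k\bigl[(1-\mu_{[k]})m-\delta_n\bigr]\le\omega_1h(p_1\mid V_0)\le n\sum_{\ell=1}^B\omega_1p_1(\ell)=n\,\Phi(\boldsymbol\omega),$$
where the last two steps use (8) and (9). Dividing by $n$ and letting $n\to\infty$ proves (5). $\square$

**Example 1.** Take the three-user channel of [1, Example 2], with central placement and $\mu=\frac13$. After relabeling,
$$\overline F_1=(0.7,0.4,0.4),\qquad \overline F_2=(0.5,0.5,0.5),\qquad \overline F_3=(0.9,0.3,0.3).$$
For $\boldsymbol\omega=(\frac54,1,0)$, we drop user 3, and (9) gives $p_1=\overline F_1$ and $p_2=\overline F_2$. Neither of these dominates the other, but $\frac45p_2\le p_1$, which is all that (11) requires. The bound reads $\frac76f\le\frac{15}8$. Thus $f\le\frac{45}{28}\approx1.61$, the value computed in [1]. $\diamond$

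## VIII. Converse Proof of Theorem 2

Let $f$ be achievable and put $r_k=(1-\mu_{[k]})f$. Given any $\boldsymbol\omega\ge0$, define the non-increasing weights $\omega'_k=\max_{j\ge k}\omega_j$. For each $k$ there is a $j\ge k$ with $\omega'_k=\omega_j$, and degradedness gives $\omega'_k\overline F_k\le\omega_j\overline F_j$. Hence $\Phi(\boldsymbol\omega')\le\Phi(\boldsymbol\omega)$, and Theorem 3 yields
$$\sum_k\omega_kr_k\le\sum_k\omega'_kr_k\le\Phi(\boldsymbol\omega')\le\Phi(\boldsymbol\omega). \tag{12}$$

Let $\mathcal R$ be the set of $\mathbf x\in\mathbb R^K$ such that $x_k\le\sum_\ell z_{\ell,k}\overline F_k(\ell)$ for all $k$, for some $z\ge0$ with $\sum_kz_{\ell,k}\le1$ for all $\ell$. This set is closed and convex. The supremum of $\boldsymbol\omega\cdot\mathbf x$ over $\mathcal R$ is infinite if $\boldsymbol\omega$ has a negative entry. Otherwise it equals $\Phi(\boldsymbol\omega)$, attained by giving each level to a user that maximizes $\omega_k\overline F_k(\ell)$. By (12), no hyperplane strictly separates $(r_1,\dots,r_K)$ from $\mathcal R$. So this point lies in $\mathcal R$, which is (4). $\square$

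## IX. Conclusion

The source-rate bound of [1] follows from the choice of channels in (9), Fano's inequality, and the chain rule. The optimum rates for two users and for degraded channels, under the placement assumptions of Theorems 1 and 2, then follow by short allocation and convexity arguments. We have not addressed the question, raised in [1], of the optimum rate for non-degraded channels with $K>2$.

## Appendix: Proof of Lemmas

*Proof of Lemma 1.* On level $\ell$, reserve $\lfloor ny_{\ell,i}\rfloor$ time slots for $M_i$, using disjoint slots for different messages. In each reserved slot, send an independent, uniformly chosen $\mathbb F_2$-linear form in the bits of $M_i$.

By the law of large numbers on each level, the number $s$ of these forms that user $k$ receives satisfies $s/n\to\sum_\ell y_{\ell,i}\overline F_k(\ell)$ in probability. Given the states, a fixed nonzero vector is annihilated by all $s$ forms with probability $2^{-s}$. So the forms fail to determine $M_i$ with probability at most $2^{n\rho_i+O(1)-s}$. Summed over the finitely many pairs $(k,i)$ satisfying (6), the average failure probability tends to zero. Some fixed choice of the forms does at least as well as the average. $\square$

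*Proof of Lemma 2.* For a deterministic state sequence $\mathbf l=(l_1,\dots,l_n)$, put $Z_t=X_t(1:l_t)$ and $g(\mathbf l)=H(Z_1,\dots,Z_n\mid V)$. Since $U$ is independent of $(X^n,V)$, we have $h(p\mid V)=\mathbb E\,g(\Lambda_1,\dots,\Lambda_n)$ for i.i.d. states $\Lambda_t$ with CCDF $p$.

For $\mathbf e\in\{0,1\}^n$, the chain rule and the fact that conditioning reduces entropy give
$$g(e_1l_1,\dots,e_nl_n)=\sum_{t=1}^ne_t\,H\bigl(Z_t\,\big|\,(Z_s)_{s<t,\,e_s=1},V\bigr)\ge\sum_{t=1}^ne_t\,H(Z_t\mid Z_1,\dots,Z_{t-1},V).$$
If the $e_t$ are i.i.d. Bernoulli($\theta$), the right side has mean $\theta g(\mathbf l)$. Now average over $l_t=\Lambda_t$, drawn independently of $\mathbf e$. The states $e_t\Lambda_t$ are i.i.d. with CCDF $\theta p$, so $h(\theta p\mid V)\ge\theta h(p\mid V)$. Finally, $h(q\mid V)\ge h(\theta p\mid V)$, because $Y[\theta p]$ is a function of $(Y[q],U)$. $\square$
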